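\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{mydef}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathcal P}
\newcommand{\Err}{\mathcal E}
\newcommand{\law}{\mathrm{Law}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rect}{\texttt{Rectify}}

\title{What Rectified Flow Optimizes:\\ Stable Fixed Points and Multi-Objective Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectified flow turns a coupling of two distributions on $\RR^d$ into one with no larger convex transport costs, and its variant, $c$-rectified flow, targets a single cost $c$. Both have fixed points that are not optimal in the intended sense. We determine, for $d\ge2$, which optimization problem each of them solves. The costs $\ph(x,y)$ that rectified flow never increases are exactly those for which $-\nabla_x\nabla_y\ph$ is symmetric positive semidefinite, a family strictly larger than the convex costs. These costs are the only constraint on the iteration: the least total error with which it can pass from one coupling to another equals the largest increase of a normalized cost in the family. For an absolutely continuous source, we deduce that the fixed points that are stable under small errors are exactly the Pareto optimal couplings, and that all of them are transport maps. This answers a question of Liu (2022). For $c$-rectified flow with a smooth, strongly convex $c$ of bounded Hessian, the same formula holds with the family reduced to $c$ alone. Its only stable fixed point is therefore the $c$-optimal coupling, with no assumption on supports or on the regularity of the velocity field.
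\end{abstract}

\section{Introduction}

Given distributions $\pi_0,\pi_1$ on $\RR^d$ and a convex function $c$, optimal transport (OT) asks for a coupling $(X_0,X_1)$ of $\pi_0$ and $\pi_1$ that minimizes $\E[c(X_1-X_0)]$. Rectified flow \cite{LGL} improves a given coupling by regression alone. One solves
\begin{equation}\label{equ:ode}
\dot Z_t=v_t(Z_t),\qquad v_t(z)=\E[X_1-X_0\mid X_t=z],\qquad X_t=(1-t)X_0+tX_1,
\end{equation}
from $Z_0=X_0$. The pair $(Z_0,Z_1)$ is again a coupling of $\pi_0$ and $\pi_1$, and it is no more expensive for any convex $c$. Repeating this step is known as \emph{reflow}. Liu \cite{Liu} changed the regression to obtain the $c$-rectified flow, which is aimed at one prescribed cost. He described the original procedure as multi-objective and the new one as single-objective.

Neither description can be read off from the fixed points. A rotation of a standard Gaussian is a fixed point of rectified flow, although the identity is better for every strictly convex cost \cite[Example 3.5]{Liu}. The last open question of \cite{Liu} asks for the exact sense in which rectified flow solves a multi-objective OT problem. For $c$-rectified flow, \cite[Theorem 5.6]{Liu} asserts that fixed points are $c$-optimal, but Hertrich, Chambolle and Delon \cite{HCD} found counterexamples with disconnected supports. Their corrected statement requires full support and a smooth potential. Chambolle and Hertrich \cite{CH} weaken the regularity requirement by inserting a minibatch OT step, and still need a condition on the support of the interpolation.

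\paragraph{This work}
We show that both descriptions become exact once each iteration may commit an error, as it does in any implementation \cite[Section 6, Question 3]{Liu}. Let $\Err(\gamma,\gamma')$ be the least total error, summed over any number of iterations, with which reflow can pass from the coupling $\gamma$ to the coupling $\gamma'$. Errors are measured in a Wasserstein distance defined in Section~\ref{sec:background}. Call $\gamma$ \emph{stable} if all runs from $\gamma$ with small total error remain close to $\gamma$. We compute $\Err$ and find all stable couplings, for both procedures and in every dimension $d\ge2$.

\paragraph{Rectified flow}
We call a cost $\ph(x,y)$ \emph{projective} if the matrix $(-\partial_{x_i}\partial_{y_j}\ph)_{ij}$ is symmetric and positive semidefinite. Theorems~\ref{thm:rf} and~\ref{thm:pareto} give three results.

1) \emph{Rectified flow never increases $\E[\ph(X_0,X_1)]$ if and only if $\ph$ is projective.}

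2) \emph{These inequalities are the only constraint on reflow. For the Lipschitz seminorm $\|\cdot\|$ dual to the error distance,}
\begin{equation}\label{equ:main}
\Err(\gamma,\gamma')=\sup\Big\{\int\ph\dd\gamma'-\int\ph\dd\gamma\ :\ \ph\text{ projective},\ \|\ph\|\le1\Big\}.
\end{equation}

3) \emph{If $\pi_0$ is absolutely continuous, then}
\[
\gamma\text{ is a stable fixed point}\quad\iff\quad\gamma\text{ is Pareto optimal for the projective costs}.
\]
\emph{Every such coupling is a transport map, and one of them can be reached from any initial coupling with arbitrarily small total error.}

The convex costs do not suffice here. Example~\ref{exa:three} gives a stable coupling that another coupling beats for every strictly convex cost.

\paragraph{$c$-Rectified flow}
Theorem~\ref{thm:crf} shows that $c$-rectified flow has exactly one objective. Up to functions of $x$ alone and of $y$ alone, the only costs that it never increases are the nonnegative multiples of $c$, and \eqref{equ:main} holds with this family. For absolutely continuous $\pi_0$ it follows that
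\[
\gamma\text{ is a stable fixed point of $c$-rectified flow}\quad\iff\quad\gamma\text{ is $c$-optimal}.
\]
Thus the equivalence proposed in \cite{Liu} holds for stable fixed points, whatever the supports. All the non-optimal fixed points of \cite{HCD} are unstable.

The proofs use the fact that generic segments in space-time do not meet when $d\ge2$. After a small perturbation, an iteration can therefore act on a chosen part of a coupling and leave the rest alone. This makes reachability a linear problem, to which the Hahn--Banach theorem applies. We then identify the dual cone by solving the two flows exactly, on colliding balls and on rotating rings respectively. Earlier ideas are credited where they are used.

\paragraph{Notation}
Throughout, $d\ge2$. We write $p=(x,y)\in\RR^d\times\RR^d$, $x_t=(1-t)x+ty$, and $q(x,y)=|y-x|^2$. The set of probability measures on $\RR^d\times\RR^d$ with finite second moment is $\PP$. We identify a coupling with its law and write $\gamma(\ph)=\int\ph\dd\gamma$. The function $c$ is $C^\infty$ on $\RR^d$, and its Hessian is bounded above and below by positive multiples of the identity. We also write $c$ for the function $c(y-x)$.

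\paragraph{Outline}
Section~\ref{sec:background} defines the iterations and their errors. Section~\ref{sec:duality} proves a duality common to both. Section~\ref{sec:rf} treats rectified flow, and Section~\ref{sec:crf} treats $c$-rectified flow.

\section{Background of Rectified Flow}\label{sec:background}

\paragraph{Costs and distance}
A \emph{cost} is a locally Lipschitz function $\ph$ on $\RR^d\times\RR^d$ with
\[
\|\ph\|:=\operatorname*{ess\,sup}_p\frac{|\nabla\ph(p)|}{1+|p|}<\infty .
\]
The weight is there to admit $q$ and $c$. A cost is \emph{separable} if it has the form $a(x)+b(y)$. For a signed measure $\sigma$ with total mass zero and finite second moment, put
\[
\|\sigma\|_*=\sup\{\sigma(\ph):\|\ph\|\le1\},\qquad\text{and let}\qquad W(\alpha,\beta)=\|\alpha-\beta\|_*\quad\text{for }\alpha,\beta\in\PP .
\]
By Kantorovich--Rubinstein duality, $W$ is the $1$-Wasserstein distance for the length metric with line element $(1+|p|)|\mathrm dp|$. In that metric, $p$ is at distance $|p|+|p|^2/2$ from the origin. Hence convergence in $W$ is weak convergence together with convergence of second moments, just as for $W_2$, and finitely supported measures are dense \cite[Theorems 6.9 and 6.18]{Vil}. The couplings of two given marginals form a compact convex set.

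\paragraph{The two procedures}
We use definitions that apply to every coupling. Let $(X_0,X_1)\sim\alpha\in\PP$. A process $Z$ with absolutely continuous paths is \emph{admissible} for $\alpha$ if $\law(Z_t)=\law(X_t)$ for all $t\in[0,1]$.

\begin{mydef}
Let $Z$ be admissible for $\alpha$, and let $\beta=\law(Z_0,Z_1)$. The pair $(\alpha,\beta)$ is a \emph{step of \Rect} if almost surely $\dot Z_t=v_t(Z_t)$ for almost every $t$, with $v$ as in \eqref{equ:ode}. It is a \emph{step of $c$-\Rect} if $Z$ minimizes $F_c(Z)=\E\int_0^1c(\dot Z_t)\dd t$ among the admissible processes.
\end{mydef}

The first notion is the weak rectified coupling of \cite{CH}. It exists for every $\alpha$ by the superposition principle \cite[Theorem 8.2.1]{AGS}. It is the usual rectified coupling when $\alpha$ is \emph{rectifiable}, that is, when the ODE has a unique solution from almost every starting point. The second notion is the variational description of $c$-rectified flow: by \cite[Theorem 5.3]{Liu}, the flow obtained from Liu's regression minimizes $F_c$ among admissible processes whenever it is defined. A minimizer always exists, since $F_c$ is lower semicontinuous and its sublevel sets of admissible processes are tight. Our constructions use only couplings whose step is unique, so no result depends on how a step is selected.

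\paragraph{Iterations with errors}
Fix one of the two procedures.

\begin{mydef}
A \emph{run} from $\gamma$ to $\gamma'$ is a finite, possibly empty, sequence of steps $(\alpha_1,\beta_1),\dots,(\alpha_n,\beta_n)$. Its \emph{total error} is
\[
\sum_{k=0}^nW(\beta_k,\alpha_{k+1}),\qquad\text{where }\beta_0=\gamma,\quad\alpha_{n+1}=\gamma'.
\]
Let $\Err(\gamma,\gamma')$ be the infimum of the total error over all runs. We call $\gamma$ \emph{stable} if for every $\eps>0$ there is $\delta>0$ such that $\Err(\gamma,\gamma')<\delta$ implies $W(\gamma,\gamma')<\eps$.
\end{mydef}

An error may also perturb the marginals, as errors of training and of ODE solvers do. A stable coupling is a fixed point, because $\Err(\gamma,\beta)=0$ for every step $(\gamma,\beta)$. We have $\Err\le W$, and concatenating runs gives the triangle inequality for $\Err$. Hence $\Err$ is jointly continuous.

A cost $\ph$ is \emph{monotone} if $\beta(\ph)\le\alpha(\ph)$ for every step $(\alpha,\beta)$. Separable costs are monotone, since steps preserve marginals. Summing along a run gives
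\begin{equation}\label{equ:weak}
\gamma'(\ph)-\gamma(\ph)\le\|\ph\|\,\Err(\gamma,\gamma')\qquad\text{for every monotone }\ph .
\end{equation}

\section{A Duality for Iterations with Errors}\label{sec:duality}

This section applies to both procedures. Runs with small total error are the strong chains of Easton \cite{Eas}, which for general dynamical systems are related to nonlinear Lipschitz Lyapunov functions \cite{FP}. We give a condition under which transport costs, which are linear in the coupling, are enough.

\begin{mydef}
A \emph{move} is a pair $(\mu^-,\mu^+)$ in $\PP$ such that
$\Err(\nu+m\mu^-,\nu+m\mu^+)=0$
for every $m\in(0,1]$ and every finitely supported measure $\nu\ge0$ of mass $1-m$.
\end{mydef}

\begin{pro}\label{pro:dual}
Let $\mathcal M$ be a set of moves, and let $\mathcal C$ be the set of costs with $\mu^+(\ph)\le\mu^-(\ph)$ for all $(\mu^-,\mu^+)\in\mathcal M$. Assume that every cost in $\mathcal C$ is monotone. Then $\mathcal C$ is the set of all monotone costs, and for all $\gamma,\gamma'\in\PP$,
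\begin{equation}\label{equ:dual}
\Err(\gamma,\gamma')=\sup\{\gamma'(\ph)-\gamma(\ph):\ph\in\mathcal C,\ \|\ph\|\le1\}.
\end{equation}
\end{pro}

The proof combines the duality between mass transfers and stochastic orders \cite{Mul} with a small reusable reservoir, in the spirit of catalysts in resource theories \cite{Fri}.

\begin{proof}
Taking $m=1$ and using \eqref{equ:weak} shows that every monotone cost lies in $\mathcal C$. Also \eqref{equ:weak} gives ``$\ge$'' in \eqref{equ:dual}. Both sides of \eqref{equ:dual} are continuous, so for the reverse inequality we may assume that $\gamma,\gamma'$ are finitely supported. Let $\Delta=\gamma'-\gamma$, and let $\mathcal S$ be the convex cone generated by the differences $\mu^+-\mu^-$ of moves in $\mathcal M$. Distances to $\mathcal S$ are taken in $\|\cdot\|_*$.

1) \emph{The supremum is at least $\dist(\Delta,\mathcal S)$.} The function $\dist(\cdot,\mathcal S)$ is sublinear. By the Hahn--Banach theorem there is a linear functional $\Lambda\le\dist(\cdot,\mathcal S)$ with $\Lambda(\Delta)=\dist(\Delta,\mathcal S)$. It has norm at most one and is nonpositive on $\mathcal S$. The function $\ph(p)=\Lambda(\delta_p-\delta_0)$ satisfies $\|\ph\|\le1$. We have $\Lambda(\sigma)=\sigma(\ph)$ for finitely supported $\sigma$, and hence for all $\sigma$ by density. Thus $\ph\in\mathcal C$ and $\Delta(\ph)=\dist(\Delta,\mathcal S)$.

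2) \emph{$\Err(\gamma,\gamma')\le\|\Delta-\sigma\|_*$ for every $\sigma\in\mathcal S$.} This is clear for $\sigma=0$. Otherwise write $\sigma=\sum_jm_j(\mu_j^+-\mu_j^-)$ as a finite sum with $m_j>0$, and let $m=\sum_jm_j$. Choose finitely supported $\hat\mu_j^\pm\in\PP$ within distance $\eta$ of $\mu_j^\pm$, and put
\[
\hat\sigma=\sum_jm_j(\hat\mu_j^+-\hat\mu_j^-),\qquad\bar\mu=\frac1m\sum_jm_j\hat\mu_j^- .
\]
By the definition of a move, a part $s\hat\mu_j^-$ of a finitely supported coupling can be replaced by $s\hat\mu_j^+$ with $\Err\le2s\eta$. Fix $\eps\in(0,1)$ and an integer $N\ge m/\eps$, and set
\[
\gamma_k=\eps\bar\mu+(1-\eps)\Big(\gamma+\frac kN\Delta\Big),\qquad k=0,\dots,N .
\]
Each $\gamma_k$ is a finitely supported probability measure with $\gamma_k\ge N^{-1}\sum_jm_j\hat\mu_j^-$. We can therefore make the replacements one after another, with $s=(1-\eps)m_j/N$. This leads from $\gamma_k$ to $\gamma_k+(1-\eps)\hat\sigma/N$ with $\Err\le2m\eta/N$. The result is within distance $(\|\Delta-\sigma\|_*+2m\eta)/N$ of $\gamma_{k+1}$. Summing over $k$ gives
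\[
\Err(\gamma_0,\gamma_N)\le\|\Delta-\sigma\|_*+4m\eta .
\]
Let $\eps\to0$ and then $\eta\to0$.
\end{proof}

\begin{lem}\label{lem:stable}
A coupling $\gamma$ is stable if and only if $\Err(\gamma,\gamma')>0$ for all $\gamma'\ne\gamma$.
\end{lem}
\begin{proof}
Necessity is immediate. If $\gamma$ is not stable, there are $\gamma_n$ with $\Err(\gamma,\gamma_n)\to0$ and $W(\gamma,\gamma_n)\ge\eps>0$. By \eqref{equ:weak} for separable costs, the marginals of $\gamma_n$ converge weakly and with second moments to those of $\gamma$. So a subsequence of $\gamma_n$ converges in $W$. Its limit $\gamma'$ differs from $\gamma$ and satisfies $\Err(\gamma,\gamma')=0$.
\end{proof}

\section{Rectified Flow: A Multi-Objective View}\label{sec:rf}

In this section all steps are steps of \Rect. Section~\ref{sec:mono} shows that projective costs are monotone. Section~\ref{sec:collide} proves the converse and the formula \eqref{equ:main}. Section~\ref{sec:pareto} identifies the stable couplings.

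\subsection{Projective Costs Never Increase}\label{sec:mono}

\begin{mydef}
A cost $\ph$ is \emph{projective} if the matrix $M=(-\partial_{x_i}\partial_{y_j}\ph)_{ij}$ is symmetric and positive semidefinite in the sense of distributions. For finite measures with finite second moment, we write $\beta\preceq\alpha$ if $\beta(\ph)\le\alpha(\ph)$ for all projective $\ph$.
\end{mydef}

Separable costs are projective, so $\beta\preceq\alpha$ forces equal marginals. Further examples are $h(y-\lambda x)$ and $-h(y+\lambda x)$, where $\lambda>0$ and $h$ is convex with gradient of linear growth. Another is $g(a^\top x)\tilde g(a^\top y)$, where $a\in\RR^d$ and $g,\tilde g$ are bounded Lipschitz functions, $g$ nondecreasing and $\tilde g$ nonincreasing.

Mollifying a projective cost at scale $\eps$ gives a smooth projective cost that differs from it by $O(\eps(1+|p|))$. It is therefore enough to test $\preceq$ on smooth costs.

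The next lemma represents such a cost by an action whose minimizers are straight lines. It is a time-dependent form of a classical construction for Hilbert's fourth problem, where metrics with straight geodesics are called projective \cite{Ham,AP}. The symmetry of $M$ is John's equation \cite{Joh}.

\begin{lem}\label{lem:lag}
Let $\ph$ be a smooth projective cost. There is a smooth function $L(t,z,v)\ge0$, convex in $v$ and zero at $v=0$, such that $\hat\ph(x,y):=\int_0^1L(t,x_t,y-x)\dd t$ has the following properties.

i) $\ph-\hat\ph$ is a separable cost.

ii) Every absolutely continuous path $z$ satisfies $\hat\ph(z_0,z_1)\le\int_0^1L(t,z_t,\dot z_t)\dd t$.
\end{lem}
\begin{proof}
Put $N(t,z,v)=M(z-tv,\,z+(1-t)v)$. The array $\partial_{x_k}M_{ij}$ is symmetric in $(i,k)$ and in $(i,j)$, hence in all three indices. Likewise $\partial_{y_k}M_{ij}$ is fully symmetric, and so are $\partial_{v_k}N_{ij}$ and $\partial_{z_k}N_{ij}$. By the Poincar\'e lemma, applied twice, $N$ is a Hessian in $v$. Thus
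\[
L(t,z,v)=\int_0^1(1-s)\,v^\top N(t,z,sv)\,v\dd s
\]
satisfies $\nabla_v^2L=N$, and $L$ and $\nabla_vL$ vanish at $v=0$. In particular $L$ is nonnegative and convex in $v$.

We claim that straight lines solve the Euler--Lagrange equation, that is,
\[
K_i:=(\partial_t+v^\top\nabla_z)\partial_{v_i}L-\partial_{z_i}L=0 .
\]
This holds at $v=0$. Since $(\partial_t+v^\top\nabla_z)N=0$, we have $\partial_{v_j}K_i=\partial_{z_j}\partial_{v_i}L-\partial_{z_i}\partial_{v_j}L$, which also vanishes at $v=0$. Finally $\partial_{v_k}\partial_{v_j}K_i=\partial_{z_j}N_{ik}-\partial_{z_i}N_{jk}=0$. The claim follows.

Fix $x$. By the claim,
\[
\nabla_w\int_0^tL(s,x+sw,w)\dd s=\int_0^t\frac{\mathrm d}{\mathrm ds}\big[s\nabla_vL(s,x+sw,w)\big]\dd s=t\,\nabla_vL(t,x+tw,w).
\]
For $t>0$ define $S(t,z)=\int_0^tL(s,x+sw,w)\dd s$ with $w=(z-x)/t$. Then
\begin{equation}\label{equ:hj}
\nabla_zS=\nabla_vL(t,z,w),\qquad\partial_tS=L(t,z,w)-w^\top\nabla_vL(t,z,w).
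\end{equation}

i) We have $\hat\ph(x,y)=S(1,y)$, so $\nabla_y\hat\ph=\nabla_vL(1,y,y-x)$ and $\nabla_x\nabla_y\hat\ph=-M(x,y)$. Hence $\ph-\hat\ph=a(x)+b(y)$. Since $\hat\ph$ is nonnegative and vanishes on the diagonal, its gradient vanishes there. So $\nabla a(x)=\nabla_x\ph(x,x)$ and $\nabla b(y)=\nabla_y\ph(y,y)$, and both grow at most linearly.

ii) By \eqref{equ:hj} and convexity, for almost every $t$,
\[
\frac{\mathrm d}{\mathrm dt}S(t,z_t)=L(t,z_t,w)+(\dot z_t-w)^\top\nabla_vL(t,z_t,w)\le L(t,z_t,\dot z_t).
\]
Take $x=z_\eps$, so that $S(\eps,z_\eps)=0$. Integrating over $[\eps,1]$ and using $L\ge0$ gives $\hat\ph(z_\eps,z_1)\le\int_0^1L(t,z_t,\dot z_t)\dd t$. Let $\eps\to0$.
\end{proof}

\begin{pro}\label{pro:mono}
Every projective cost is monotone.
\end{pro}
\begin{proof}
We may assume that $\ph$ is smooth. The argument of \cite{LGL} for convex costs now applies to $L$:
\begin{align*}
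\E[\hat\ph(Z_0,Z_1)]&\le\int_0^1\E[L(t,Z_t,v_t(Z_t))]\dd t&&\text{(Lemma~\ref{lem:lag})}\\
&=\int_0^1\E[L(t,X_t,v_t(X_t))]\dd t&&(\law(Z_t)=\law(X_t))\\
&\le\int_0^1\E[L(t,X_t,X_1-X_0)]\dd t=\E[\hat\ph(X_0,X_1)]&&\text{(Jensen's inequality).}
\end{align*}
The separable cost $\ph-\hat\ph$ has the same mean under both couplings.
\end{proof}

\subsection{Collisions and the Completeness of Projective Costs}\label{sec:collide}

Suppose that several segments pass through a point $z$ at time $1/2$. We show that, up to an arbitrarily small error, rectified flow can reconnect them in any prescribed cyclic order.

\begin{lem}\label{lem:collide}
Let $z,u_0,\dots,u_n\in\RR^d$ and $u_{n+1}=u_0$. The following pair is a move:
\begin{equation}\label{equ:junction}
\mu^-=\frac1{n+1}\sum_{i=0}^n\delta_{(z-u_i,\;z+u_i)},\qquad
\mu^+=\frac1{n+1}\sum_{i=0}^n\delta_{(z-u_i,\;z+u_{i+1})}.
\end{equation}
\end{lem}
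\begin{proof}
Fix $m$ and $\nu$. Since $\Err$ is continuous and $d\ge2$, we may assume that the vectors $\xi_i=2(u_i-u_0)$, $1\le i\le n$, are nonzero and pairwise non-parallel. Choose $t_1<\dots<t_n$ close to $1/2$ and set
\[
\ell_0(t)=z+(2t-1)u_0,\qquad\ell_i(t)=\ell_0(t)+(t-t_i)\xi_i\quad(1\le i\le n).
\]
The endpoints of $\ell_i$ are close to $z-u_i$ and $z+u_i$. The only coincidences among these paths are $\ell_i(t_i)=\ell_0(t_i)$. Give each of them the mass $m_i=m/(n+1)$.

Each atom of $\nu$ defines a further affine path $\ell_j$, $j>n$, with mass $m_j$. The translations that make one affine path meet another at some time in $[0,1]$ form a segment, which is a null set in $\RR^d$. After arbitrarily small translations, we may thus assume that the paths with $j>n$ meet no other path.

Choose disjoint closed intervals $I_i\subset(0,1)$ with $t_i$ in the interior of $I_i$. For small $r$, the closed balls of radius $r$ around the points $\ell_j(t)$ are pairwise disjoint, except that balls $0$ and $i$ may meet for $t$ in the interior of $I_i$. Let $U$ have a smooth radial density $\psi$ that is positive exactly on $\{|u|<r\}$, and put
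\[
\alpha=\sum_jm_j\,\law(\ell_j(0)+U,\ \ell_j(1)+U).
\]
The density and the velocity of its interpolation are
\[
\rho_t(\cdot)=\sum_jm_j\psi(\cdot-\ell_j(t)),\qquad v_t(\cdot)=\frac1{\rho_t(\cdot)}\sum_jm_j\dot\ell_j\,\psi(\cdot-\ell_j(t)).
\]
The field $v$ is bounded, and it is smooth on the open set $\{\rho>0\}$. A particle in an isolated ball moves with that ball.

\emph{We claim that during $I_i$, balls $0$ and $i$ exchange their particles, and each particle keeps its offset from the center.} Let $e=\xi_i/|\xi_i|$ and $\tau(t)=(t-t_i)|\xi_i|$. Write a position as $\ell_0(t)+w+se$ with $w\perp e$ and $|w|<r$, and let $f(s)=\psi(w+se)$. Since the two balls have equal mass, the ODE reads
\[
\dot w=0,\qquad\dot s=|\xi_i|\,\frac{f(s-\tau)}{f(s)+f(s-\tau)} .
\]
Let $F(s)=\int_{-\infty}^sf$, $F_\infty=F(\infty)$, and $G(t,s)=F(s)+F(s-\tau(t))$. The function $G(t,\cdot)$ is nondecreasing from $0$ to $2F_\infty$, and its derivative vanishes only where $G\in\{0,F_\infty,2F_\infty\}$. Every other level set of $G$ is therefore a smooth curve $s(t)$ in $\{\rho>0\}$. This curve solves the ODE, because $\dot s=-\partial_tG/\partial_sG$.

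Take $s_0$ with $f(s_0)>0$, so that $0<F(s_0)<F_\infty$. At the start of $I_i$ we have $\tau<-2r$. The point with offset $w+s_0e$ then has level $F(s_0)$ in ball $i$, and level $F_\infty+F(s_0)$ in ball $0$. At the end of $I_i$ we have $\tau>2r$, and these two levels are interchanged. This proves the claim.

All these trajectories stay in the set where $v$ is smooth, so they are unique and $\alpha$ is rectifiable. Particles starting in ball $0$ end in ball $1$. For $1\le i<n$, those starting in ball $i$ enter ball $0$ during $I_i$ and pass to ball $i+1$ during $I_{i+1}$. Those starting in ball $n$ end in ball $0$, and the remaining balls keep their particles. Now let $r$ and the translations tend to zero, and let all $t_i\to1/2$. Then $\alpha\to\nu+m\mu^-$, and its rectified coupling tends to $\nu+m\mu^+$.
\end{proof}

\begin{thm}\label{thm:rf}
For \Rect{} on $\RR^d$ with $d\ge2$, the following hold.

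i) A cost is monotone if and only if it is projective.

ii) Formula \eqref{equ:main} holds for all $\gamma,\gamma'\in\PP$. In particular, $\Err(\gamma,\gamma')=0$ if and only if $\gamma'\preceq\gamma$.

iii) A coupling $\gamma$ is stable if and only if no $\gamma'\ne\gamma$ satisfies $\gamma'\preceq\gamma$.
\end{thm}
\begin{proof}
Let $\mathcal M$ consist of the moves \eqref{equ:junction}, and let $\ph$ belong to the associated class $\mathcal C$. We show that $\ph$ is projective. Translating a move by $(a,b)\in\RR^d\times\RR^d$ amounts to adding $(a+b)/2$ to $z$ and $(b-a)/2$ to each $u_i$. So $\mathcal C$ is closed under mollification, and we may assume that $\ph$ is smooth.

Let $u(s)$, $s\in[0,1]$, be a smooth closed curve, and take $u_i=u(i/(n+1))$. As $n\to\infty$, the inequality
\[
\sum_{i=0}^n\big[\ph(z-u_i,z+u_{i+1})-\ph(z-u_i,z+u_i)\big]\le0
\]
becomes $\oint\nabla_y\ph(z-u,z+u)^\top\mathrm du\le0$. Reversing the curve gives equality. Hence $u\mapsto\nabla_y\ph(z-u,z+u)$ is a gradient field. The derivative of its $j$-th component with respect to the $i$-th coordinate is $M_{ij}+\partial_{y_i}\partial_{y_j}\ph$, so $M$ is symmetric.

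Next take $n=1$ and $u_1=u_0+\eps\xi$. The sum above equals $-\eps^2\xi^\top M(z-u_0,z+u_0)\xi+o(\eps^2)$. Thus $M$ is positive semidefinite.

By Proposition~\ref{pro:mono}, all projective costs, and in particular all costs in $\mathcal C$, are monotone. Proposition~\ref{pro:dual} now gives i) and ii), and Lemma~\ref{lem:stable} gives iii).
\end{proof}

Lemma~\ref{lem:collide} uses only rectifiable couplings with smooth marginal densities. The theorem is therefore unchanged if steps are restricted to these.

\subsection{Stable Fixed Points are Pareto Optimal}\label{sec:pareto}

A coupling $\gamma$ is \emph{Pareto optimal} if there is no $\beta\preceq\gamma$ with $\beta(\ph)<\gamma(\ph)$ for some projective $\ph$. To pass from Theorem~\ref{thm:rf} to Pareto optimality, we must rule out ties between different couplings.

Call a finite measure $\gamma$ \emph{reduced} if no $\beta\preceq\gamma$ has $\beta(q)<\gamma(q)$. Every $\alpha$ admits a reduced $\gamma\preceq\alpha$, namely a minimizer of $\gamma(q)$ on the compact set $\{\gamma:\gamma\preceq\alpha\}$. If $\gamma$ is reduced, so is every $\beta\preceq\gamma$.

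\begin{lem}\label{lem:spread}
i) Under a reduced measure, $X_1$ is almost surely a function of $X_t$, for each $t\in(0,1)$.

ii) Let $\alpha$ be compactly supported, with a first marginal of density at most $\kappa$. There is $\beta\preceq\alpha$ under which $X_t$ has density at most $\kappa(1-t)^{-d}$ for all $t\in(0,1)$.
\end{lem}
\begin{proof}
i) Normalize the measure $\gamma$ to have mass one. Given $X_t$, let $(X_0',X_1')$ be a conditionally independent copy of $(X_0,X_1)$, and let $\beta=\law(X_0,X_1')$. With $\xi=(X_1-X_0)-(X_1'-X_0')$, we have $X_0-X_0'=-t\xi$ and $X_1-X_1'=(1-t)\xi$. For a smooth projective cost,
\begin{align*}
2\big(\gamma(\ph)-\beta(\ph)\big)&=\E\big[\ph(X_0,X_1)+\ph(X_0',X_1')-\ph(X_0,X_1')-\ph(X_0',X_1)\big]\\
&=t(1-t)\,\E\int_0^1\!\!\int_0^1\xi^\top M\big(X_0'-st\xi,\ X_1'+s'(1-t)\xi\big)\,\xi\dd s\dd s'\ \ge0 .
\end{align*}
So $\beta\preceq\gamma$. For $\ph=q$ we have $M=2I$. Since $\gamma$ is reduced, $\xi=0$ almost surely, and so $X_1=X_1'$.

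ii) Obtain $\alpha_n$ from $\alpha$ by rounding $X_1$ to the grid $n^{-1}\mathbb Z^d$, and take a reduced $\beta_n\preceq\alpha_n$. On each event $\{X_1=y\}$, the variable $X_t=(1-t)X_0+ty$ has density at most $\kappa(1-t)^{-d}$. By i), these densities live on disjoint sets, so their sum obeys the same bound. All the $\beta_n$ are supported in one compact set, and any weak limit point has the required properties.
\end{proof}

Density bounds through a discretized target appear in \cite{San,CDP}. The volume count in the next proof is of the kind used in \cite{CHu}.

\begin{thm}\label{thm:pareto}
Let $\gamma\in\PP$ have an absolutely continuous first marginal. The following are equivalent:

i) $\gamma$ is a stable fixed point of \Rect;

ii) $\gamma$ is Pareto optimal for the projective costs;

iii) $\gamma$ is reduced.

In this case $X_1=T(X_0)$ almost surely, for a measurable map $T$.
\end{thm}
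\begin{proof}
Theorem~\ref{thm:rf} gives i) $\to$ ii), and ii) $\to$ iii) holds because $q$ is projective.

Suppose that $\gamma$ is reduced but is not induced by a map. There are then disjoint bounded Borel sets $B_1,B_2$ that both receive mass from the conditional law of $X_1$ given $X_0=x$, for $x$ in a set of positive measure. Let $\varrho_i$ be the density of the first marginal of $\gamma|_{\RR^d\times B_i}$. Choose $\kappa>0$ and a compact set $A$ of volume $|A|>0$ on which $\varrho_1,\varrho_2\ge\kappa$. The measures
\[
\alpha_i=\frac{\kappa\,\mathbf 1_A(x)\,\mathbf 1_{B_i}(y)}{\varrho_i(x)}\,\gamma,\qquad i=1,2,
\]
satisfy $\alpha_1+\alpha_2\le\gamma$, and each has a first marginal of density $\kappa\mathbf 1_A$.

Take $\beta_i\preceq\alpha_i$ from Lemma~\ref{lem:spread} ii). The coupling $\tilde\gamma=\gamma-\alpha_1-\alpha_2+\beta_1+\beta_2$ satisfies $\tilde\gamma\preceq\gamma$, so it is reduced, and $X_t$ determines $X_1$ under it. Since $X_1\in B_i$ under $\beta_i$, the laws of $X_t$ under $\beta_1$ and $\beta_2$ are mutually singular. Their sum thus has density at most $\kappa(1-t)^{-d}$. It has mass $2\kappa|A|$, and it is supported within distance $Ct$ of $A$ for a constant $C$. Therefore
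\[
2|A|\le(1-t)^{-d}\,\big|\{z:\dist(z,A)\le Ct\}\big| .
\]
The right side tends to $|A|$ as $t\to0$, a contradiction. Hence every reduced coupling with this first marginal is induced by a map.

iii) $\to$ i). If $\beta\preceq\gamma$, then $(\beta+\gamma)/2\preceq\gamma$ is reduced, and so is concentrated on a graph. This forces $\beta=\gamma$. By Theorem~\ref{thm:rf}, $\gamma$ is stable.
\end{proof}

The stable couplings can also be described through single OT problems. Part iii) below is an analogue of the Arrow--Barankin--Blackwell theorem \cite{ABB}.

\begin{cor}\label{cor:scalar}
Let $\pi_0,\pi_1$ have finite second moments, with $\pi_0$ absolutely continuous, and let $\Pi$ be the set of their couplings.

i) For every $\gamma\in\Pi$ there is a stable $\gamma^*\in\Pi$ with $\Err(\gamma,\gamma^*)=0$.

ii) For projective $\ph$ and $\eps>0$, the cost $\ph+\eps q$ has a unique optimal coupling in $\Pi$, and it is stable.

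iii) Every stable $\gamma\in\Pi$ is a limit of optimal couplings as in ii).
\end{cor}
\begin{proof}
i) Take a reduced $\gamma^*\preceq\gamma$.

ii) Every optimal coupling is reduced, hence stable and induced by a map. The optimal couplings form a nonempty convex set, so there is exactly one.

iii) The projective costs with $\|\ph\|\le1$ and $\ph(0)=0$ form a convex set that is compact for locally uniform convergence. The function $(\beta,\ph)\mapsto\beta(\ph)-\gamma(\ph)+\eps\beta(q)$, with $\beta\in\Pi$, is affine and continuous in each variable. By the minimax theorem \cite{Sio} it has a saddle point $(\beta_\eps,\ph_\eps)$. Then $\beta_\eps$ is optimal for $\ph_\eps+\eps q$. By \eqref{equ:main}, it also minimizes $\Err(\gamma,\beta)+\eps\beta(q)$. Hence $\Err(\gamma,\beta_\eps)\le\eps\gamma(q)$, and stability gives $\beta_\eps\to\gamma$.
\end{proof}

The following examples are proved in the Appendix. The first extends the rotation example of \cite{Liu}. The second shows that Theorem~\ref{thm:pareto} would be false with convex costs in place of projective costs.

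\begin{exa}\label{exa:linear}
Let $X_0\sim\mathcal N(0,I)$ and let $A$ be an invertible matrix. The coupling $(X_0,AX_0)$ is stable if and only if all eigenvalues of $A$ are real and positive.
\end{exa}

\begin{exa}\label{exa:three}
Identify $\RR^2$ with $\mathbb C$. Let $S$ be uniform on the cube roots of unity, and let $U$ be independent and uniform on the disc of radius $1/10$. The couplings
\[
\gamma=\law(S+U,\ iS+U),\qquad\gamma'=\law(S+U,\ e^{-i\pi/6}S+U)
\]
have the same marginals, and $\gamma'$ is strictly cheaper than $\gamma$ for $h(y-x)$ whenever $h$ is strictly convex. Nevertheless $\gamma$ is stable.
\end{exa}

\section{$c$-Rectified Flow}\label{sec:crf}

In this section all steps are steps of $c$-\Rect, and we write $\Err_c$ for the least total error.

\subsection{$c$-Rectified Flow on Rings}

For a general $c$, the flow is rarely explicit. On a closed curve, however, the marginal constraints leave only one scalar to optimize at each time. Let $U$ be uniform on the unit circle of $\RR^2$. Let $R_\theta$ be the rotation by the angle $\theta$, and let $J=R_{\pi/2}$.

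\begin{lem}\label{lem:ring}
Let $x,y\in\RR^d$ and $r>0$. Let $P,Q\in\RR^{d\times2}$ be such that $A_t=(1-t)P+tQ$ has rank two for all $t\in[0,1]$. Let $\omega(t)$ be the minimizer of the strongly convex function
\[
g_t(\omega)=\E\big[c\big(y-x+r(Q-P+\omega A_tJ)U\big)\big],\qquad\omega\in\RR,
\]
and put $\theta=\int_0^1\omega(t)\dd t$. Then
\begin{equation}\label{equ:ring}
\mu^-=\law(x+rPU,\ y+rQU),\qquad\mu^+=\law(x+rPU,\ y+rQR_\theta U)
\end{equation}
form a move. If $\theta\ne0$, then $\mu^+(c)<\mu^-(c)$.
\end{lem}
\begin{proof}
1) \emph{The ring alone.} Let $Y$ be admissible for $\mu^-$ with $F_c(Y)<\infty$. By continuity of its paths, $Y_t=x_t+rA_tU_t$ for all $t$. Here $U_t=(\cos\Theta_t,\sin\Theta_t)$ is uniform on the circle, and $\Theta$ is absolutely continuous with $\E\int_0^1\dot\Theta_t^2\dd t<\infty$. For every trigonometric polynomial $h$, the mean $\E[h(\Theta_t)]$ is constant. So $\E[h'(\Theta_t)\dot\Theta_t]=0$ for almost every $t$. Hence $\E[\dot\Theta_t\mid U_t]$ is a deterministic number $\bar\omega(t)$. Since
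\[
\dot Y_t=y-x+r(Q-P+\dot\Theta_tA_tJ)U_t,
\]
Jensen's inequality gives $F_c(Y)\ge\int_0^1g_t(\bar\omega(t))\dd t\ge\int_0^1g_t(\omega(t))\dd t$. By strict convexity, equality holds exactly when $\dot\Theta_t=\omega(t)$ almost surely for almost every $t$. That process is admissible, so it is the unique minimizer in law, and its endpoints have law $\mu^+$. If $\theta\ne0$, it differs from the linear interpolation $X$. Then $\mu^+(c)\le\min F_c<F_c(X)=\mu^-(c)$.

2) \emph{The ring together with atoms.} Let $\ell_j$ be the affine paths of the atoms of $\nu$, with masses $m_j$. Let $A_t^+=(A_t^\top A_t)^{-1}A_t^\top$. After arbitrarily small translations, the $\ell_j$ never meet one another, and $|A_0^+(\ell_j(0)-x)|\ne r$. The function $|A_t^+(\ell_j(t)-x_t)|^2-r^2$ is analytic on $[0,1]$ and is not identically zero. So $\ell_j$ touches the moving ring at only finitely many times.

Let $Y$ be admissible for $\nu+m\mu^-$. Almost surely, it lies at all times on the ring or on one of the $\ell_j$. The event $E_j(t)=\{Y_t=\ell_j(t)\}$ has probability $m_j$ for every $t$, because the ring carries no atoms. Between contact times, $\ell_j$ is isolated, so $E_j(t)$ does not depend on $t$ there. By continuity, this event is contained in $E_j(t^*)$ for each adjacent contact time $t^*$. The two events have equal probability, so they agree almost surely.

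Thus $Y$ follows $\ell_j$ throughout with probability $m_j$. Conditioned on following none of the $\ell_j$, it is admissible for $\mu^-$. By 1), the minimizer is unique in law, and the step leads to $\nu+m\mu^+$. Let the translations tend to zero.
\end{proof}

\paragraph{Remark: smooth positive densities}
The singular supports are not essential. Let $\alpha$ have a unique minimizer $Z$, as above. Replace $\alpha$ by $\law(X_0+\eps\xi,X_1+\eps\xi)$, where $\xi$ is an independent standard Gaussian. The process $Z+\eps\xi$ is admissible for this coupling, so any minimizer $Z^\eps$ has $F_c(Z^\eps)\le F_c(Z)$. The $Z^\eps$ are therefore tight. By lower semicontinuity, each limit as $\eps\to0$ is a minimizer for $\alpha$, and so equals $Z$ in law. The second moments of the endpoints converge as well. Hence Lemma~\ref{lem:ring}, and with it Theorem~\ref{thm:crf}, remains true if we allow only steps whose interpolations have smooth, everywhere positive densities.

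\subsection{Stable Fixed Points of $c$-\Rect{} are $c$-Optimal}

\begin{thm}\label{thm:crf}
For $c$-\Rect{} on $\RR^d$ with $d\ge2$, the following hold.

i) A cost is monotone if and only if it equals $\lambda c(y-x)+a(x)+b(y)$ for a constant $\lambda\ge0$.

ii) Formula \eqref{equ:dual} holds for $\Err_c$ with this family. In particular, if $\gamma,\gamma'\in\PP$ have the same marginals, then
\[
\Err_c(\gamma,\gamma')=\frac{\max\{\gamma'(c)-\gamma(c),\,0\}}{K_c},\qquad K_c=\inf\{\|c+\ph\|:\ph\text{ separable}\}>0 .
\]

iii) A coupling is stable if and only if it is the unique $c$-optimal coupling of its marginals. If its first marginal is absolutely continuous, it is stable if and only if it is $c$-optimal.
\end{thm}
\begin{proof}
The costs in i) are monotone, since every step has $\beta(c)\le F_c(Z)\le F_c(X)=\alpha(c)$. Let $\ph$ be a cost that no move \eqref{equ:ring} increases. We show that it has the form in i). Write $H=\nabla^2c(y-x)$, and let $M=-\nabla_x\nabla_y\ph$, a matrix of distributions.

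1) \emph{Small rings.} Let $P$ be constant and let $Q$ depend smoothly on $p=(x,y)$, with $A_t$ always of rank two. Put $B=Q-P+\omega A_tJ$. Since $\E[U]=0$,
\[
r^{-2}g_t'(\omega)=\int_0^1\E\big[(A_tJU)^\top\,\nabla^2c(y-x+srBU)\,BU\big]\dd s .
\]
This expression is smooth up to and including $r=0$, and its derivative in $\omega$ is positive and locally bounded away from zero, uniformly in $\omega$. By the implicit function theorem, $\omega(t)$ and $\theta$ are smooth in $(p,r)$ up to $r=0$. At $r=0$ the expression equals $\frac12\tr(J^\top A_t^\top HB)$. As $\tr(JS)=0$ for symmetric $S$, the limiting angle is
\begin{equation}\label{equ:angle}
\theta_0=\kappa\,\tr(P^\top HQJ),\qquad\kappa=\int_0^1\frac{\mathrm dt}{\tr(A_t^\top HA_t)}>0 .
\end{equation}

Put $\zeta^-=(PU,QU)$ and $\zeta^+=(PU,QR_\theta U)$. By assumption, $\E[\ph(p+r\zeta^+)]\le\E[\ph(p+r\zeta^-)]$ for all $p$ and all $r>0$. We integrate this against a test function $\chi(p)\ge0$. For a smooth vector field $\zeta$, a Taylor expansion of the density of the image of $\chi\dd p$ under $p\mapsto p+r\zeta(p)$ gives
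\[
\int\chi(p)\,\ph(p+r\zeta(p))\dd p=\int\ph\,\Big[\chi-r\,\nabla\!\cdot\!(\chi\zeta)+\frac{r^2}2\sum_{k,l}\partial_k\partial_l(\chi\zeta_k\zeta_l)\Big]\dd p+O(r^3).
\]
The remainder is uniform over families of fields whose derivatives of each order are locally uniformly bounded, so the expansion applies to $\zeta^\pm$. Both fields have mean zero over $U$. Their second moment matrices have the same $xx$ block and the same $yy$ block, and their $xy$ blocks differ by $\frac12P(R_\theta-I)^\top Q^\top$. Dividing by $r^2$ and letting $r\to0$, we obtain
\begin{equation}\label{equ:ringineq}
\tr\big(P^\top MQ\,(R_{\theta_0}-I)\big)\ge0\qquad\text{in the sense of distributions.}
\end{equation}

2) \emph{$M$ is proportional to $H$.} Let $N=MH^{-1}$. Fix $i\ne j$ and take $P=[e_i,e_j]$, where $e_i$ are the standard basis vectors. Let $G\in\RR^{d\times2}$ be a constant matrix with $P^\top G$ symmetric positive definite, and take
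\[
Q=H^{-1}(G+\eps PJ^\top).
\]
The matrix $P^\top HA_t=(1-t)P^\top HP+t(P^\top G+\eps J^\top)$ has positive definite symmetric part, so $A_t$ has rank two. By \eqref{equ:angle}, $\theta_0=2\eps\kappa$, where $\kappa$ is positive and smooth in $(p,\eps)$. Divide \eqref{equ:ringineq} by $|\eps|$ and let $\eps\to0$ from each side. This gives $\tr(P^\top NGJ)=0$, which says that $P^\top NG$ is symmetric.

By linearity in $G$, the same conclusion holds whenever $P^\top G$ is symmetric. The choice $G=[0,e_j]$ gives $N_{ij}=0$, and the choice $G=[e_j,e_i]$ gives $N_{ii}=N_{jj}$. Hence $M=\lambda H$ for a scalar distribution $\lambda$.

3) \emph{$\lambda$ is a nonnegative constant.} Both $M$ and $H$ are mixed Hessians, so $\partial_{x_k}M_{ij}=\partial_{x_i}M_{kj}$ and $\partial_{x_k}H_{ij}=\partial_{x_i}H_{kj}$. Therefore
\[
(\partial_{x_k}\lambda)\,H_{ij}=(\partial_{x_i}\lambda)\,H_{kj}.
\]
Multiplying by $(H^{-1})_{ji}$ and summing over $i,j$ gives $(d-1)\,\partial_{x_k}\lambda=0$. In the same way $\nabla_y\lambda=0$, so $\lambda$ is constant. The cost $\ph-\lambda c$ has zero mixed Hessian and is thus separable. For $\eps\ne0$ and small $r$, the ring in 2) has $\theta\ne0$. That move lowers $c$ strictly and preserves the marginals, so $\lambda\ge0$.

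Proposition~\ref{pro:dual} now gives i) and \eqref{equ:dual}. For couplings with equal marginals the separable terms cancel, which yields the explicit formula in ii). Here $K_c>0$, because two couplings with equal marginals can have different $c$-costs.

By ii), $\Err_c(\gamma,\gamma')=0$ exactly when $\gamma'$ has the marginals of $\gamma$ and $\gamma'(c)\le\gamma(c)$. Lemma~\ref{lem:stable} gives the first claim of iii). For an absolutely continuous first marginal, the $c$-optimal coupling is unique. This is classical, and it also follows from Corollary~\ref{cor:scalar} ii), since $c-\eps q$ is projective for small $\eps$.
\end{proof}

\section{Discussion and Open Questions}

\begin{enumerate}
\item Stability protects against every choice of small errors, while the runs that leave an unstable coupling use carefully chosen errors. We do not claim that exact reflow converges to a stable coupling, and the known non-optimal fixed points show that it need not. Do the random errors of training select the Pareto optimal couplings?

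\item Proposition~\ref{pro:dual} gives no bound on the number of steps. How many are needed to approach the Pareto set, or the $c$-optimal coupling, within a given error budget?

\item Our errors may move the marginals, though never by more than the total error. If they must preserve $\pi_0$ and $\pi_1$ exactly, the couplings found here remain stable. For which marginals are there no others?

\item Theorem~\ref{thm:crf} assumes that $c$ is smooth with two-sided Hessian bounds. Does it extend to all strictly convex costs, with an error distance adapted to their growth?
\end{enumerate}

\appendix
\section{Proofs}

\begin{proof}[Proof of Example~\ref{exa:linear}]
Let $\gamma=\law(X_0,AX_0)$. We use Theorem~\ref{thm:rf} iii).

Suppose that all eigenvalues are real and positive. In a suitable orthonormal basis, $A$ is lower triangular with positive diagonal. Write any $\beta\preceq\gamma$ as $\law(X,AY)$, where $X$ and $Y$ are each standard Gaussian. Assume inductively that their coordinates satisfy $X^i=Y^i$ for $i<k$. Both $X^k$ and $Y^k$ are uncorrelated with these coordinates, so
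\[
\E\big[((AY-X)^k)^2\big]=1+\sum_{i\le k}A_{ki}^2-2A_{kk}\,\E[X^kY^k].
\]
The cost $(y^k-x^k)^2$ is projective. Comparison with $\gamma$ gives $\E[X^kY^k]\ge1$, and so $X^k=Y^k$. Hence $\beta=\gamma$.

Now suppose that $A$ has an eigenvalue $\lambda\notin[0,\infty)$. There is an invariant line or plane, which we identify with $\RR$ or $\mathbb C$, on which $A$ is multiplication by $\lambda$. Let $U$ be uniform on its unit ball, and let $U'$ be independent and uniform on a ball in a complementary subspace. Put
\[
\alpha=\law(U+U',\ \lambda U+AU'),\qquad\beta=\law(U+U',\ |\lambda|U+AU').
\]
Then $\beta\ne\alpha$, and $\eps\alpha\le\gamma$ for small $\eps>0$. If $\ph$ is smooth and projective, so is $\tilde\ph(x,y)=\ph(x+u',|\lambda|y+Au')$ for each $u'$. By Lemma~\ref{lem:lag}, up to a separable cost, $\tilde\ph$ is nonnegative and vanishes on the diagonal. Since $\lambda U/|\lambda|$ has the law of $U$, we get $\E[\tilde\ph(U,U)]\le\E[\tilde\ph(U,\lambda U/|\lambda|)]$. Averaging over $U'$ gives $\beta\preceq\alpha$. Thus $\gamma+\eps(\beta-\alpha)\preceq\gamma$, and $\gamma$ is not stable.
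\end{proof}

\begin{proof}[Proof of Example~\ref{exa:three}]
The marginals agree because $i=e^{-i\pi/6}e^{2\pi i/3}$. The displacements under $\gamma$ and $\gamma'$ are $V=(i-1)S$ and $wV$, where $w=(e^{-i\pi/6}-1)/(i-1)$. We have $|w|=\sqrt2\sin(\pi/12)<1/2$. So $w$ is a convex combination, with positive weights, of the three cube roots of unity. Multiplication by such a root preserves the law of $V$. Jensen's inequality gives $\E[h(wV)]<\E[h(V)]$ for strictly convex $h$.

Let $\beta\preceq\gamma$. Fix a cube root $s$ and put $a=e^{i\pi/4}s$. The linear function $\langle a,\cdot\rangle$ exceeds $0.6$ on the source disc around $s$ and on the target disc around $is$, since $\cos(\pi/4)>0.7$. It is below $0.4$ on the other four discs, since $\cos(5\pi/12)<0.3$. Let $g$ be a nondecreasing Lipschitz function equal to $0$ below $0.4$ and to $1$ above $0.6$. The cost
\[
\ph(x,y)=g(\langle a,x\rangle)\,\big(1-g(\langle a,y\rangle)\big)
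\]
is projective and nonnegative, and $\gamma(\ph)=0$. Hence $\beta(\ph)=0$, so $\beta$ sends the disc around $s$ to the disc around $is$. This holds for each $s$, so the mean displacement on that disc is $(i-1)s$. It follows that $\beta(q)\ge2=\gamma(q)$, with equality only if each disc is translated. Thus $\beta=\gamma$, and $\gamma$ is stable by Theorem~\ref{thm:rf}.
\end{proof}

\end{document}
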